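# Operator Profiles and the Complexity of STRIPS Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a renaming of fluents, a STRIPS operator with positive preconditions is determined by four integers, its *profile*. Lequen, Cooper and Maris use profiles to prune the search for mappings between planning instances. We study plan existence, with positive preconditions and goals, when profiles are drawn from an arbitrary fixed set Γ. We first prove a dichotomy that holds for every Γ: the problem is polynomial if Γ lies in one of four explicit families, and NP-hard otherwise. We then determine whether each hard case is NP-complete or PSPACE-complete, except for an explicit family of *critical* sets. In particular, we obtain a complete P / NP-complete / PSPACE-complete trichotomy for operators that delete only their own preconditions. The critical sets remain open between NP and PSPACE. Each of them encodes Bylander's unresolved case of one precondition and one effect, and they are all in NP if and only if one specific set of seven profiles is.

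## 1 Introduction

Consider a puzzle played with pebbles on a board, where the aim is to cover some target squares. Each square holds at most one pebble, and each rule of the puzzle names the squares that it empties and those that it fills. If every rule moves one pebble, a matching algorithm decides whether the puzzle can be solved. If every rule merges two pebbles into one, the question is NP-complete, and the same holds if every rule splits one pebble into two. With both merging and splitting, it is PSPACE-complete. The shape of the individual rules thus governs the difficulty of the puzzle.

In STRIPS, the shape of an operator has a precise meaning. In their study of homomorphisms between planning instances, Lequen, Cooper and Maris [10] attach a *profile* to each operator. It counts preconditions, positive effects, negative effects, and preconditions that are deleted. In their algorithms, profiles serve to discard impossible associations between operators. They conclude by suggesting that their orders between instances may reveal structure in the space of all planning instances.

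We follow that suggestion. The classes of instances closed under their homogeneous subinstance relation and under union turn out to be exactly the classes defined by a set Γ of allowed profiles. These classes play for planning the part that constraint languages play for satisfiability, so it is natural to seek a counterpart of Schaefer's theorem [12].

Our first result separates the polynomial sets Γ from the NP-hard ones, with no exception. Our second result separates NP from PSPACE-completeness for every Γ outside an explicit critical family. It is complete, for instance, when every deleted fluent is a precondition. Both results concern positive preconditions and goals, as in [10], and both allow Γ to be infinite.

We do not obtain a trichotomy for the critical sets. We show that they are NP-hard, and that placing any of them in NP would settle a case that Bylander [3] left open in 1994 and that was still reported open in 2026 [5]. We also reduce their membership in NP to that of a single problem.

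Earlier classifications bound the numbers of preconditions and effects [3, 8]. Such bounds do not distinguish a deleted precondition from an unrelated delete, and they do not describe mixtures of operators of different shapes. Both distinctions change the complexity.

Section 2 gives the background, and Section 3 states the classification. Section 4 shows how hardness passes from one profile to another. Sections 5, 6 and 7 treat membership in NP, the boundary of P, and PSPACE-hardness, in that order. Section 8 deals with the critical sets, and Section 9 discusses related work.

## 2 Preliminaries

### 2.1 Automated Planning

An instance is a tuple $P=\langle F,I,O,G\rangle$. Here $F$ is a set of $n$ fluents, $I\subseteq F$ is the initial state, $G\subseteq F$ is the goal, and $O$ is a set of operators. An operator $o$ consists of three sets of fluents, $\mathrm{pre}(o)$, $\mathrm{add}(o)$ and $\mathrm{del}(o)$. It applies in a state $s\subseteq F$ if $\mathrm{pre}(o)\subseteq s$, and it leads to $(s\setminus \mathrm{del}(o))\cup \mathrm{add}(o)$. A *solution-plan* is a sequence of operators that leads from $I$ to a superset of $G$.

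We repeatedly use *monotonicity*: a sequence that leads from $s$ to $t$ leads from any superset of $s$ to a superset of $t$. In particular, every step of a shortest solution-plan makes some false fluent true.

We assume throughout that $\mathrm{add}(o)$ is non-empty and disjoint from $\mathrm{pre}(o)\cup\mathrm{del}(o)$. Any instance can be put in this form without affecting solvability. First remove added fluents from the delete list. Then remove preconditions from the add list. Finally, discard the operators that add nothing.

Given a sequence $o_1,\dots,o_k$, its *regression sets* are
$$g_k=G,\qquad g_{i-1}=(g_i\setminus \mathrm{add}(o_i))\cup\mathrm{pre}(o_i).$$
By induction on $k$, the sequence is a solution-plan iff $g_0\subseteq I$ and $g_i\cap\mathrm{del}(o_i)=\varnothing$ for all $i\geq 1$. In that case $g_i$ is contained in the $i$-th state of the plan, and $o_{i+1},\dots,o_k$ achieves $G$ from any state containing $g_i$.

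### 2.2 Subinstances, Embeddings and Duality

Following [10], there is a *homogeneous subinstance isomorphism* from $P$ to $P'$ if some injection $F\to F'$ maps every operator of $P$ to an operator of $P'$. Initial states and goals are not constrained.

For $E\subseteq F$, the *projection* $P|_E$ is obtained by intersecting every set of fluents in $P$ with $E$, and discarding the operators that no longer add anything. Up to these discarded operators, this is the basic example of an embedded instance in [10]. If $P$ is solvable, then so is $P|_E$.

The *dual* of an operator is obtained by exchanging its precondition and its delete list. The dual of $P$ is $P^*=\langle F,F\setminus G,O^*,F\setminus I\rangle$, where $O^*$ is the set of dual operators.

**Lemma 1** (Massey [11], Suda [13]). *The sequence $o_1,\dots,o_k$ solves $P$ iff $o_k^*,\dots,o_1^*$ solves $P^*$.*

*Proof.* The operator $o_i^*$ applies in $F\setminus g_i$ iff $g_i\cap\mathrm{del}(o_i)=\varnothing$, and it then leads to $F\setminus g_{i-1}$. Moreover, $F\setminus g_0$ contains $F\setminus I$ iff $g_0\subseteq I$. ∎

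### 2.3 Sliding on a Graph

Let $s$ be a set of vertices of a directed graph with $n$ vertices. A *slide* replaces some $x\in s$ by some $y\notin s$, along an arc $x\to y$. The next lemma is a directed form of a standard fact about unlabelled pebbles (see [9] for pebble motion).

**Lemma 2.** *A set $t$ can be reached from $s$ by slides iff there is a bijection $s\to t$ under which every vertex has a path, possibly empty, to its image. In that case $n^2$ slides suffice.*

*Proof.* Following each pebble through a sequence of slides gives the bijection.

Conversely, the union of the paths is a multiset of at most $n^2$ arcs. At each vertex $v$, its out-degree minus its in-degree is $[v\in s]-[v\in t]$. Remove directed cycles until it is acyclic.

If $s\ne t$, pick a vertex of $t\setminus s$. It has an incoming arc, as does every vertex outside $s$ that has an outgoing arc. Walking backwards, we therefore find an arc $x\to y$ with $x\in s$ and $y\notin s$. Slide along it and remove it from the multiset. The degree condition holds for the new set, so we can repeat. ∎

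## 3 The Profile-Restricted Planning Problem

We say that an operator $o$ *reads* the fluents of $\mathrm{pre}(o)\setminus\mathrm{del}(o)$, *consumes* those of $\mathrm{pre}(o)\cap\mathrm{del}(o)$, and *erases* those of $\mathrm{del}(o)\setminus\mathrm{pre}(o)$.

**Definition 1 (Profile).** The profile of an operator is the tuple $(r,c,d,a)$ of the numbers of fluents that it reads, consumes, erases and adds. We always have $a\ge1$.

This is the profile of [10] in other coordinates: consumed fluents are called strict-delete there. Two operators are equal up to renaming iff they have the same profile. We write $\mathrm{STRIPS}(\Gamma)$ for the class of instances whose operators all have their profile in Γ.

The *union* of two instances is taken componentwise, and the two instances may share fluents. Call a class of instances *closed* if it is closed under union and contains every instance that has a homogeneous subinstance isomorphism to one of its members.

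**Proposition 1.** *A class that contains an instance with at least one fluent is closed iff it is $\mathrm{STRIPS}(\Gamma)$ for some Γ.*

*Proof.* Each $\mathrm{STRIPS}(\Gamma)$ is closed. Conversely, let Γ be the set of profiles occurring in a closed class. The class contains every instance made of one fluent and no operator. It also contains every instance made of one operator with profile in Γ and the fluents that this operator mentions. Any $P\in\mathrm{STRIPS}(\Gamma)$ has the same fluents and operators as a union of such instances, and the identity maps $P$ to that union. ∎

**Problem 1.** Plan existence $\mathsf{PLAN}(\Gamma)$

- **Input:** an instance $P\in\mathrm{STRIPS}(\Gamma)$
- **Output:** *Yes* iff $P$ has a solution-plan

When Γ is infinite, membership of the input in $\mathrm{STRIPS}(\Gamma)$ is a promise. The problem is always in PSPACE [3]. Each hardness result below is by a polynomial-time many-one reduction that uses a finite part of Γ.

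Duality exchanges $r$ and $d$. By Lemma 1, making this exchange throughout Γ does not change the complexity.

The classification involves the following families of profiles, where $*$ stands for any value.

| Family | Profiles $(r,c,d,a)$ |
|---|---|
| $T_1$ | $(*,0,0,*)$ |
| $T_2$ | $(0,0,*,*)$ |
| $T_3$ | $(0,1,0,1)$ and $(0,0,0,*)$ |
| $T_4$ | those with $c=0$ and $r+d\le1$ |
| $N_1$ | $(*,0,0,*)$, $(0,0,1,*)$ and $(0,1,0,*)$ |
| $N_2$ | $(0,0,*,*)$, $(1,0,0,*)$ and $(0,1,0,*)$ |
| $N_3$ | $(0,1,0,1)$ and those with $a<c$ |
| $N_4$ | $(0,*,0,1)$ and $(0,0,0,*)$ |
| $C_1$ | those of $N_1$, and $(1,0,1,*)$ |
| $C_2$ | those of $N_2$, and $(1,0,1,*)$ |
| $C_3$ | those with $r+2c+d\le2$ |

**Definition 2 (Critical set).** A set Γ is *critical* if it is contained in some $C_i$ but in no $N_j$.

**Theorem 1.** *For every set Γ of profiles, $\mathsf{PLAN}(\Gamma)$ is in P if Γ is contained in one of $T_1,\dots,T_4$, and is NP-hard otherwise.*

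**Theorem 2.** *For every set Γ that is not critical, $\mathsf{PLAN}(\Gamma)$ is in NP if Γ is contained in one of $N_1,\dots,N_4$, and is PSPACE-complete otherwise.*

Every profile of $C_1\cup C_2\cup C_3$ with $d=0$ belongs to $N_1$. Hence no critical set arises when operators delete only their own preconditions.

**Corollary 1.** *Suppose that $d=0$ throughout Γ. Then $\mathsf{PLAN}(\Gamma)$ is in P if Γ is contained in $T_1$ or $T_3$. Failing that, it is NP-complete if Γ is contained in $N_1$, $N_3$ or $N_4$. In all other cases it is PSPACE-complete.*

**Corollary 2.** *For a single profile $(r,c,d,a)$, the complexity is as follows.*

| | in P | NP-complete | PSPACE-complete | critical |
|---|---|---|---|---|
| $c=0$ | $rd=0$ | | $rd\ge2$ | $r=d=1$ |
| $c=1$ | $r=d=0,\ a=1$ | $r=d=0,\ a\ge2$ | $r+d\ge1$ | |
| $c\ge2$ | | $a<c$ | $a\ge c$ | |

The complexity is not monotone in the profile: $(0,2,0,2)$ is PSPACE-complete, whereas $(0,3,0,2)$ is NP-complete. Nor is the complexity of a set that of its hardest member. The profiles $(3,0,0,1)$ and $(0,0,2,1)$ are each polynomial, and together they are PSPACE-complete.

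Theorem 1 also limits the use of embedded instances as certificates of unsolvability, which is proposed in [10]. Suppose that NP ≠ coNP. Then the unsolvable instances of $\mathrm{STRIPS}(\Gamma)$ all have short, efficiently checkable certificates, of whatever kind, exactly when Γ lies in some $T_i$.

## 4 Transferring Hardness Between Profiles

We order profiles coordinatewise. A set Γ *covers* a set $B$ if every profile of $B$ is at most some profile of Γ.

An operator can be enlarged with dummy fluents. The only difficulty is that a consumed dummy must be restored before the operator is used again.

**Lemma 3.** *Let Γ cover a finite set $B$. From $P\in\mathrm{STRIPS}(B)$ one can compute in polynomial time an instance of $\mathrm{STRIPS}(\Gamma)$ that is solvable iff $P$ is, under any one of the following assumptions.*

1. *If $P$ is solvable, it has a solution-plan that uses no operator twice.*
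2. *Some profile of Γ has $a>c$.*
3. *$B$ is a single profile with $a=c$, and it lies below a profile of Γ with $a=c$.*

*Proof.* Pad each operator $o$ with fresh private fluents, so that the resulting operator $\hat o$ has the chosen profile of Γ. The fresh fluents that it reads or consumes are initially true. The goal is unchanged.

We may also introduce auxiliary operators, which mention fresh fluents only. The projection of the new instance on $F$ is then $P$, so the new instance is solvable only if $P$ is. It remains to lift a solution-plan of $P$.

In case 1, replace each $o$ by $\hat o$.

In case 2, fix $(r,c,d,a)\in\Gamma$ with $a>c$. For each fresh consumed fluent $p$, create two sets $U,U'$ of $c$ new fluents, with $U$ initially true. One auxiliary operator consumes $U$ and adds $U'\cup\{p\}$. Another consumes $U'$ and adds $U\cup\{p\}$. Pad both to $(r,c,d,a)$, which requires no further consumed fluent. One of the two is always applicable, so $p$ can be restored at will.

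In case 3, let the two profiles be $(r',c',d',c')\le(r,c,d,c)$. Then $\hat o$ consumes a fresh set $X$ and adds a fresh set $Y$, both of size $c-c'$. Create two sets $U,U'$ of $c'$ new fluents, with $U$ initially true. One auxiliary operator consumes $Y\cup U$ and adds $X\cup U'$. Another consumes $Y\cup U'$ and adds $X\cup U$. Pad both with read and erased fluents. After each use of $\hat o$, one of them restores $X$. ∎

## 5 The Cases in NP

This section proves the upper bound of Theorem 2.

**Proposition 2.** *If Γ is contained in $N_1$, $N_2$ or $N_3$, every solvable instance of $\mathrm{STRIPS}(\Gamma)$ has a solution-plan of length at most $n+(n+1)n^2$.*

*Proof.* By Lemma 1, it suffices to treat $N_1$ and $N_3$. Build a graph on $F$ with an arc $x\to y$ whenever some operator $o$ satisfies
$$\mathrm{del}(o)=\{x\},\qquad \mathrm{pre}(o)\subseteq\{x\},\qquad y\in\mathrm{add}(o).$$
If slides in this graph lead from $s$ to $t$, then the corresponding operators lead from $s$ to a superset of $t$.

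Take a shortest solution-plan, and call a step *level* if it preserves the size of the state.

For $N_1$, each step makes at least one false fluent true and deletes at most one fluent. The size therefore never decreases. A level step deletes exactly one true fluent and makes exactly one false fluent true. Its profile is $(0,1,0,*)$ or $(0,0,1,*)$, so it is a slide.

For $N_3$, a step with $a<c$ strictly decreases the size. Every other step has profile $(0,1,0,1)$ and makes a false fluent true, so it is a slide.

In both cases at most $n$ steps are not level, and they separate at most $n+1$ runs of slides. By Lemma 2 and monotonicity, a run longer than $n^2$ could be shortened. ∎

For $N_4$, plans can be exponentially long. Start from the empty state, and let $x_0$ and $y_0$ be added without preconditions. Let each of $x_i$ and $y_i$ be added by its own operator, which consumes $x_{i-1}$ and $y_{i-1}$. Level $i-1$ then needs twice as many steps as level $i$, so achieving $x_m$ takes at least $2^m$ steps. The exponential part can nevertheless be projected away.

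**Proposition 3.** *From $P\in\mathrm{STRIPS}(N_4)$ one can compute in polynomial time a projection that is solvable iff $P$ is, and whose profiles all have the form $(0,c,0,1)$ with $c\ge1$. In particular, $\mathsf{PLAN}(N_4)$ is in NP.*

*Proof.* An operator of profile $(0,0,0,a)$ is equivalent to $a$ operators of profile $(0,0,0,1)$. We may thus assume that every operator adds one fluent.

Let $R$ be the least set such that $\mathrm{pre}(o)\subseteq R$ implies $\mathrm{add}(o)\subseteq R$. Enumerate it as $f_1,\dots,f_m$, so that each $f_j$ is added by an operator $o_j$ with $\mathrm{pre}(o_j)\subseteq\{f_1,\dots,f_{j-1}\}$. Let $\pi_0$ be the empty sequence, and put
$$\pi_j=\pi_{j-1}\,o_j\,\pi_{j-1}.$$
By induction, $\pi_j$ applies in every state, makes $f_1,\dots,f_j$ true, and changes no other fluent.

Consider $P|_{F\setminus R}$. A solution-plan for it lifts to $P$, by inserting $\pi_m$ before every step and at the end. The converse holds for every projection.

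An operator that survives in the projection adds a fluent outside $R$. By the definition of $R$, it also consumes a fluent outside $R$. Its profile in the projection is therefore $(0,c,0,1)$ with $c\ge1$. These profiles belong to $N_3$, so Proposition 2 applies. ∎

## 6 The Boundary of Polynomial Time

This section proves Theorem 1.

### 6.1 Algorithms

**Proposition 4.** *$\mathsf{PLAN}(T_1)$, $\mathsf{PLAN}(T_2)$ and $\mathsf{PLAN}(T_3)$ are in P.*

*Proof.* In $T_1$ nothing is deleted, so we apply operators until the state stops growing. The family $T_2$ is the dual of $T_1$.

For $T_3$, Proposition 3 leaves only operators of profile $(0,1,0,1)$, which are the arcs of a graph on the fluents. We claim that the instance is solvable iff the goals can be matched to distinct initial fluents from which they are reachable.

A shortest solution-plan consists of slides, so it gives such a matching. Conversely, Lemma 2 slides the matched subset of $I$ onto $G$, and monotonicity gives a solution-plan from $I$. ∎

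**Proposition 5.** *$\mathsf{PLAN}(T_4)$ is in P.*

*Proof.* An operator with $c=0$ can be replaced by one operator per added fluent, each with the same precondition and delete list. Applying all of these has the effect of the original, and the original does at least as well as each of them. An operator that neither reads nor erases can be made to erase a fresh fluent.

Two kinds of operators remain. One that reads $z$ and adds $y$ gives an *arc* $y\to z$. One that erases $x$ and adds $y$ gives an *exit* $(y,x)$.

*A pebble game.* Put one pebble on each goal. A pebble may move along an arc, and several pebbles may share a fluent. A pebble on $y$ may be removed if there is an exit $(y,x)$ with no pebble on $x$. The game is won when all remaining pebbles lie in $I$.

We claim that the game can be won iff the instance is solvable.

After a move or a removal, the occupied set contains the regression of the previous occupied set through the corresponding operator. That operator deletes no previously occupied fluent. Hence, if the new occupied set is achievable from $I$, so is the old one. A won game therefore shows that $G$ is achievable.

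Conversely, read a solution-plan backwards, keeping all pebbles on true fluents. When undoing an operator that adds $y$, move or remove all pebbles on $y$. A removal is legal because the erased fluent is false at that point. This proves the claim.

*Simplification.* Suppose that a goal $g$ has a path to another goal. Alternatively, suppose that it has a path, possibly empty, to some $y$ with an exit $(y,x)$ such that $x\notin G\setminus\{g\}$. In either case, playing the pebble of $g$ turns the occupied set into $G\setminus\{g\}$. So $g$ can be dropped from the goal without changing the answer. After repeating this, we have:

(∗) No path joins two distinct goals, and every exit $(y,x)$ reachable from a goal $g$ has $x\in G\setminus\{g\}$.

*The criterion.* Define an auxiliary graph on $G$ as follows.

- Mark $g$ if a walk of positive length leads from $g$ to $I$.
- Draw a *short link* from $g$ to $x$ if $(g,x)$ is an exit.
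- Draw a *long link* from $g$ to $x$ if a walk of positive length leads from $g$ to some $y$ with an exit $(y,x)$.

Let $V$ be the set of goals from which links lead to a marked goal, or to a cycle containing a long link. This set is computable in polynomial time. We show that the game can be won iff $G\setminus I\subseteq V$.

(⇒) Fix a winning play, and let $W$ be the set of goals whose pebble is ever moved or removed. Then $G\setminus I\subseteq W$.

Let $g\in W$. If its pebble is never removed, then $g$ is marked. Otherwise it is removed through an exit $(y,x)$. By (∗), $x$ is another goal. The pebble of $x$ must have been played earlier, so $x\in W$. If the pebble of $g$ was moved, there is a long link from $g$ to $x$. If it was not, there is a short link, and the pebble of $x$ was first played before that of $g$.

Following these links from $g$, we reach a marked goal or a cycle. The cycle cannot consist of the short links alone, since the time of first play decreases along each of them. Hence $W\subseteq V$.

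(⇐) Call $g\in V$ *mobile* if it is marked or has a long link into $V$. Choose a walk that witnesses this, taking a walk to $I$ if $g$ is marked. By the definition of $V$, every other goal of $V$ reaches a mobile goal by short links inside $V$. We play in four stages.

1. Move each mobile pebble one step along its walk. Arcs are not loops, so by (∗) it lands outside $G$.
2. Remove the other pebbles of $V$, in order of increasing short-link distance to a mobile goal. Now no pebble lies on $V$.
3. One at a time, let each unmarked mobile pebble finish its walk, and remove it. This is legal because its exit $(y,x)$ has $x\in V$.
4. Let the marked pebbles finish their walks to $I$.

The pebbles of $G\setminus V$ have not moved, and they lie in $I$. ∎

### 6.2 NP-Hardness

**Lemma 4.** *$\mathsf{PLAN}(\Gamma)$ is NP-hard if Γ covers one of the following sets, or its dual:*

1. $\{(0,1,0,1),(1,0,0,1)\}$;
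2. $\{(0,1,0,2)\}$;
3. $\{(1,0,1,1)\}$;
4. $\{(1,0,0,1),(0,0,2,1)\}$;
5. $\{(0,2,0,1)\}$.

*Proof.* In each reduction below, a positive instance has a solution-plan with no repeated operator. By Lemmas 1 and 3, it is therefore enough to use the listed profiles. The first four reductions are from SAT [7], and each clause $C$ is a goal fluent, initially false.

1. Each variable $v$ is an initial fluent. For each literal $\ell$ of $v$, an operator consumes $v$ and adds $\ell$. For $\ell\in C$, an operator reads $\ell$ and adds $C$. At most one literal per variable is ever added, and it can be chosen freely.

2. Each variable $v$ is an initial fluent. Let a literal $\ell$ of $v$ occur in the clauses $C^1,\dots,C^k$, and put $\ell_0=v$. For $1\le j\le k$, an operator consumes $\ell_{j-1}$ and adds $\ell_j$ and $C^j$. Either chain of a variable can be run, but not both.

3. All literals are initial fluents. For $\ell\in C$, an operator reads $\ell$, erases $\bar\ell$ and adds $C$. Literals are never added, so the literals used by a plan are consistent. Conversely, any consistent choice of one literal per clause gives a solution-plan.

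4. All literals are initial fluents, and each variable $v$ is an additional goal. For each literal $\ell$ of $v$, an operator reads $\ell$ and adds $v$. For $\ell\in C$, an operator erases $\bar\ell$ and $v$, and adds $C$. If both literals of $v$ are erased, then $v$ is erased together with the second one and cannot be restored. So a solution-plan uses consistent literals. Conversely, given a satisfying assignment, apply one operator per clause and then add the variables.

5. We reduce from three-dimensional matching [7], with disjoint sets $X,Y,Z$ of equal size. Put $I=X\cup Y$ and $G=Z$. For each triple $(x,y,z)$, an operator consumes $x$ and $y$ and adds $z$. The solution-plans are the orderings of perfect matchings. ∎

*Proof of Theorem 1.* Propositions 4 and 5 give the polynomial cases. Suppose that Γ lies in no $T_i$.

Assume first that some profile has $c\ge1$. Since $\Gamma\not\subseteq T_3$, some profile has $r\ge1$, or $d\ge1$, or $c=1$ and $a\ge2$, or $c\ge2$. Then Γ covers, respectively, set 1 of Lemma 4, its dual, set 2, or set 5.

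Assume now that $c=0$ throughout. Since Γ lies in none of $T_1$, $T_2$ and $T_4$, it has a profile with $d\ge1$, a profile with $r\ge1$, and a profile with $r+d\ge2$. Depending on the last of these, Γ covers set 3, set 4, or the dual of set 4. ∎

## 7 The PSPACE-Complete Cases

Our reductions start from planning with one effect per rule, where negative conditions are allowed.

**Problem 2.** $\mathsf{FLIP}_k$

- **Input:** Boolean variables, an initial assignment, a set of goal literals, and a set of rules. Each rule makes one literal true, provided that at most $k$ given literals hold.
- **Output:** *Yes* iff an assignment satisfying the goal can be reached

**Proposition 6** (Jonsson, Jonsson and Lööw [8, Section 5]). *$\mathsf{FLIP}_2$ is PSPACE-complete.*

We may assume that every rule has exactly $k$ conditions, on distinct variables other than that of its effect. Indeed, a rule can be discarded if its conditions are contradictory or include its effect. A condition opposite to the effect can be dropped. Missing conditions are supplied by fresh variables that are always true. For $k=2$, we write a rule as $\ell_1,\ell_2\Rightarrow\ell$.

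In the three constructions below, every literal is a fluent. The initial state contains the initially true literals, and the goal is unchanged.

**Construction 1.** For each rule $\ell_1,\ell_2\Rightarrow\ell$, an operator reads $\ell_1$ and $\ell_2$, erases $\bar\ell$, and adds $\ell$.

**Construction 2.** For each literal $\ell$, create a fluent $\ell^\circ$, initially true iff $\ell$ is. For each $\ell$, an operator erases $\bar\ell$ and $\bar\ell^\circ$, and adds $\ell^\circ$. For each rule $\ell_1,\ell_2\Rightarrow\ell$, an operator reads $\ell_1$, $\ell_2$ and $\ell^\circ$, and adds $\ell$.

**Construction 3.** Write $x\xrightarrow{z}y$ for the operator that reads $z$, consumes $x$ and adds $y$. Create a fluent $q$, a fluent $q_\rho$ for each rule ρ, and a fluent $w_\ell$ for each literal $\ell$. Among these, only $q$ is initially true. For each rule $\rho=(\ell_1,\ell_2\Rightarrow\ell)$, take the operators
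$$q\xrightarrow{\ell_1}q_\rho,\qquad q_\rho\xrightarrow{\ell_2}w_\ell,\qquad \bar\ell\xrightarrow{w_\ell}\ell,\qquad w_\ell\xrightarrow{\ell}q.$$

**Lemma 5.** *$\mathsf{PLAN}(B)$ is PSPACE-hard when $B$ is one of the following sets, or its dual:*

- $B_1=\{(2,0,1,1)\}$;
- $B_2=\{(3,0,0,1),(0,0,2,1)\}$;
- $B_3=\{(1,1,0,1)\}$;
- $B_4=\{(0,2,0,1),(0,1,0,2)\}$;
- $B_5=\{(0,2,0,2)\}$;
- $B_6=\{(0,2,0,1),(1,0,0,1)\}$.

*Proof.* The duals follow from Lemma 1.

*The set $B_1$.* Construction 1 simulates $\mathsf{FLIP}_2$ step for step.

*The set $B_2$.* In Construction 2, a rule with effect $\ell$ is simulated by adding $\ell^\circ$ and then $\ell$.

For the converse, every reachable state contains exactly one of $\ell^\circ$ and $\bar\ell^\circ$, and it contains $\ell$ only if it contains $\ell^\circ$. Along a plan, let α give each variable the value of its most recently added literal, or its initial value if there is none.

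We show by induction that α is reachable in the $\mathsf{FLIP}_2$ instance and satisfies every literal in the state. Only a step that adds a literal $\ell$ needs checking. Its conditions are in the state, so they hold in α and the rule applies. Moreover, $\bar\ell$ is not in the state, because $\ell^\circ$ is. The invariant is thus preserved, and a solution-plan yields a reachable assignment that satisfies the goal.

*The set $B_3$.* Let $Q$ be the instance of Construction 3. Its fluents fall into *components*: one pair $\{\ell,\bar\ell\}$ per variable, and one controller made of all the remaining fluents. Every reachable state has exactly one true fluent in each component.

A rule that changes the assignment is simulated by its four operators. Conversely, between two visits of the controller to $q$, at most one variable changes. It does so after both conditions of a rule with that effect have been read, and these conditions still hold. Every change of the assignment is therefore legal.

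For the remaining sets we transform $Q$. In each operator $o=(x\xrightarrow{z}y)$ of $Q$, the fluents $x$ and $y$ lie in one component, and $z$ lies in another. All new fluents are initially false.

In each case we decode a state of the new instance, with the fluents of $Q$ decoding to themselves. We check that the decoded state always has exactly one fluent per component, counted with multiplicity, and is reachable in $Q$. A solution-plan of the new instance then gives one of $Q$.

*The set $B_4$.* Replace $o$ by two operators. The first consumes $x$ and $z$ and adds $m_o$. The second consumes $m_o$ and adds $y$ and $z$. In sequence, they simulate $o$. Decode $m_o$ as $y$ together with $z$. The first operator then acts on the decoded state as $o$ does, and the second leaves it unchanged.

*The set $B_5$.* Use the same construction, with $m_o$ replaced by two fluents that are always added and consumed together.

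*The set $B_6$.* Replace $o$ by three operators:

- $o^1$ reads $z$ and adds $f_o$;
- $o^2$ consumes $x$ and $f_o$, and adds $m_o$;
- $o^3$ consumes $m_o$ and $f_o$, and adds $y$.

The sequence $o^1o^2o^1o^3$ simulates $o$. The fluent $f_o$ may remain true after $z$ has become false, which is why we require it twice.

To decode a state, replace $m_o$ by $y$ if $f_o$ is true and by $x$ otherwise, and then drop $f_o$. The operators $o^2$ and $o^3$ leave the decoded state unchanged. So does $o^1$, unless $m_o$ is true and $f_o$ is false. In that case $o^1$ replaces $x$ by $y$ in the decoded state while $z$ is true, which is a legal application of $o$. ∎

*Proof of Theorem 2.* Section 5 gives membership in NP. Let Γ be neither critical nor contained in any $N_j$. It is then contained in no $C_i$ either.

Suppose first that no profile of Γ has $a>c$. Since $\Gamma\not\subseteq N_3$, it contains a profile other than $(0,1,0,1)$ with $a=c$. If $c\ge2$, this profile covers $B_5$. If $c=1$, it covers $B_3$ or its dual. Case 3 of Lemma 3 transfers the hardness.

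Suppose now that some profile has $a>c$. By case 2 of Lemma 3, it suffices to show that Γ covers some $B_i$ or its dual. A profile with $c\ge1$ and $r+d\ge1$ covers $B_3$ or its dual, so assume that there is none.

If some profile has $c\ge2$, we use $\Gamma\not\subseteq N_4$. It gives a profile with $r\ge1$, or with $d\ge1$, or with $c\ge1$ and $a\ge2$. Then Γ covers, respectively, $B_6$, its dual, or $B_4$.

Otherwise $c\le1$ throughout. A profile with $rd\ge2$ covers $B_1$ or its dual, so assume again that there is none. Every profile now has one of the forms
$$(0,1,0,*),\qquad(1,0,1,*),\qquad(*,0,0,*),\qquad(0,0,*,*).$$
Since $\Gamma\not\subseteq C_1$, some profile has $d\ge2$. Since $\Gamma\not\subseteq C_2$, some profile has $r\ge2$. Since $\Gamma\not\subseteq C_3$, some profile has $r\ge3$ or $d\ge3$. Hence Γ covers $B_2$ or its dual. ∎

## 8 The Critical Sets

Each $T_i$ is contained in some $N_j$, so every critical set is NP-hard by Theorem 1. We now bound the critical sets from both sides.

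The problem $\mathsf{FLIP}_1$ is known as $\mathrm{STRIPS}^1_1$. Its membership in NP is the open case mentioned in the introduction [3, 5]. Let $K$ be the set of the seven profiles with $a=1$ and $r+2c+d\le2$. It is itself critical.

**Proposition 7.**

1. *$\mathsf{FLIP}_1$ reduces to $\mathsf{PLAN}(\Gamma)$ for every critical Γ.*
2. *$\mathsf{PLAN}(\Gamma)$ is in NP for every critical Γ iff $\mathsf{PLAN}(K)$ is in NP.*

*Proof.* (1) If Γ contains a profile $(1,0,1,*)$, use Construction 1 with one condition per rule. Otherwise Γ lies in $C_3$ but in neither $N_1$ nor $N_2$. It then contains profiles $(0,0,2,*)$ and $(2,0,0,*)$, and we use Construction 2 with one condition per rule. In both cases, case 2 of Lemma 3 applies.

(2) Assume that $\mathsf{PLAN}(K)$ is in NP. By duality, we may take Γ to be $C_1$ or $C_3$.

Call a step *simple* if its operator has $|\mathrm{pre}|+|\mathrm{del}|\le2$ and it makes exactly one false fluent true. We claim that a shortest solution-plan $o_1,\dots,o_k$, with states $s_0,\dots,s_k$, has at most $2n$ steps that are not simple.

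For $C_1$, each operator deletes at most one fluent, so $|s_i|$ never decreases. A step that is not simple deletes nothing, or makes at least two false fluents true. Either way, it increases $|s_i|$.

For $C_3$, consider also the regression sets $g_i$. Each $o_i$ adds a fluent of $g_i$, since otherwise $g_i\subseteq g_{i-1}\subseteq s_{i-1}$ and $o_i$ could be skipped. Let $e_i\ge1$ be the number of false fluents that $o_i$ makes true. Then
$$|g_i|\ge|g_{i-1}|+1-|\mathrm{pre}(o_i)|,\qquad |s_i|\ge|s_{i-1}|+e_i-|\mathrm{del}(o_i)|.$$
So $|s_i|+|g_i|$ grows by at least $e_i-1$ at step $i$. This quantity lies between $0$ and $2n$, which proves the claim.

Let $O'$ consist of all operators obtained from an operator with $|\mathrm{pre}|+|\mathrm{del}|\le2$ by keeping just one added fluent. Their profiles lie in $K$, and every simple step is reproduced exactly by one of them.

An NP algorithm guesses the steps that are not simple, together with the states before and after them, and checks these steps. Each remaining gap is an instance of $\mathsf{PLAN}(K)$ with operators $O'$, for which it guesses and checks a certificate. The algorithm is sound by monotonicity, since each operator of $O'$ can be replaced by the one it came from. ∎

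## 9 Related Work

Bylander [3] classified propositional planning by the numbers and signs of preconditions and effects. Erol, Nau and Subrahmanian [6] studied the effect of forbidding deletes or negative preconditions. The tractability of $T_1$ and $T_2$ is known from these works. Bylander also proved NP-hardness with one positive precondition and two effects, and PSPACE-completeness with two positive preconditions and two effects. Set 3 of Lemma 4 and the set $B_3$ are versions of these two results. The hardness of $B_1$ is a restatement of the theorem of Jonsson, Jonsson and Lööw [8].

Operators that only read and consume are close to Petri net transitions. Those of $B_3$ are the immediate-observation transitions of Esparza, Raskin and Weil-Kennedy [14], for which reachability is PSPACE-complete. The hardness of $B_4$ and $B_5$ is in line with classical results on 1-safe nets [4]. We proved these cases directly because the classification needs exact profiles. The duality is due to Massey [11], and we use it in the form given by Suda [13].

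Other systematic maps concern structural restrictions on multi-valued variables [2], or the parameterized complexity of bounded planning [1]. To our knowledge, arbitrary sets of operator shapes had not been classified. Beyond the classification itself, the ingredients that we believe to be new are the algorithm for $T_4$, the NP upper bounds of Section 5, and the hardness of the mixed sets $B_2$ and $B_6$.

## 10 Conclusion

Operator profiles describe exactly the classes of STRIPS instances that are closed under homogeneous subinstances and union. For positive preconditions and goals, we determined which of these classes are polynomial and which are NP-hard. Outside the critical sets, we also determined which hard classes are NP-complete and which are PSPACE-complete. This gives a full trichotomy when operators delete only their own preconditions.

The main remaining question is whether $\mathsf{PLAN}(K)$ is in NP. A positive answer would extend the trichotomy to every set of profiles, and it would settle Bylander's open case as well. The proof of Proposition 7 may be a starting point: along a shortest plan for $K$, the size of the state plus the size of the regression set stays constant at all but $2n$ steps.
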